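\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Sout}{\boldsymbol{S}^{\rightarrow}}
\newcommand{\Sin}{\boldsymbol{S}^{\leftarrow}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cond}{\mathcal{C}}
\newcommand{\myqed}{\hfill $\blacktriangle$}

\begin{document}

\title{Common Descendants in the Duplication-Loss Model of Genome Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tandem-duplication-random-loss (TDRL) distance between two permutations is not symmetric, and it does not tell whether the balls around them intersect. This paper asks when they do, that is, when two genomes have a common descendant. A quantity $w$, computable in polynomial time, is introduced such that the two balls of radius $t$ are disjoint if $2^t<w$ and intersect if $2^t\ge w+1$. The exact decision problem, with $t$ part of the input, is shown to be NP-complete. For two independent uniformly random permutations of length $n\to\infty$, and any radii $s\le t$, a sharp threshold for intersection is found at $(2^s+1)2^t=n$. Thus almost all pairs have a common descendant after $\frac12\log_2 n+O(1)$ operations on each, although their nearest common ancestor is $\log_2 n-O(1)$ operations away. For mirror TDRL operations, $\lceil\frac12\log_2 n\rceil+2$ steps suffice for every pair.
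\end{abstract}

\section{Introduction}

Tandem duplication followed by random loss (TDRL) is a standard model for changes of gene order in mitochondria, and it can also be viewed as a source of errors in data stored in DNA. With the latter application in mind, Kova\v{c}evi\'c, Brdar, and Crnojevi\'c \cite{kbc} determined the size of a TDRL ball of radius one and the largest intersection of two such balls. They also showed that very few TDRL operations can be undone by another one. This irreversibility raises a more basic question: \emph{when do two balls intersect at all?} A code corrects $t$ errors precisely when the balls of radius $t$ around its codewords are disjoint. For reversible errors this is a condition on the minimum distance, but for TDRL errors it is not (Example~\ref{ex:far}).

We answer the question in three parts. Theorem~\ref{thm:minmax} is a min-max criterion which, for a given pair and equal radii, leaves at most one radius undecided. Theorem~\ref{thm:np} shows that the remaining case is NP-complete. Theorem~\ref{thm:random} gives the sharp threshold for uniformly random pairs, for all radii. Two shorter statements, on common ancestors and on mirror operations, are included for comparison.

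Earlier work on the model has dealt with distances, sorting scenarios, and the permutations reachable from a single genome \cite{baril, bernt, bouvel, chaudhuri}. We are not aware of a previous criterion, hardness result, or threshold for the existence of a common descendant. The sources of the techniques are indicated where they are used.

\subsection*{Notation and Terminology}

We write $\Pi(n)$ for the set of permutations of $\{1,\dots,n\}$, viewed as sequences, and $u<_\pi v$ if $u$ appears before $v$ in $\pi$. The bracket $[\,\cdot\,]$ equals $1$ if the statement inside is true and $0$ otherwise. The fractional part of a real number $z$ is $\{z\}$. A \emph{lift} of a point of the torus $\R^2/\Z^2$ is any of its representatives in $\R^2$.

\section{TDRL Permutations}

A TDRL operation splits a sequence into two subsequences, possibly empty, and writes one after the other. Let $\Sout_t(\pi)$ be the set of permutations obtainable from $\pi$ by $t$ operations, and let $\Sin_t(\pi)=\{\tau:\pi\in\Sout_t(\tau)\}$. Define
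\[
 r(\pi,\rho)=1+\#\{i:\rho_{i+1}<_\pi\rho_i\}.
\]
This is the least number of consecutive blocks into which $\rho$ can be cut so that every block is a subsequence of $\pi$. Chaudhuri \emph{et al.} \cite[Thm 1.1]{chaudhuri} proved that
\begin{equation}
\label{eq:ball}
 \Sout_t(\pi)=\{\rho: r(\pi,\rho)\le 2^t\}.
\end{equation}

For positive integers $a,b$, call the pair $(\pi,\sigma)$ \emph{$(a,b)$-joinable} if some $\rho$ satisfies $r(\pi,\rho)\le a$ and $r(\sigma,\rho)\le b$. By \eqref{eq:ball}, the balls $\Sout_s(\pi)$ and $\Sout_t(\sigma)$ intersect if and only if the pair is $(2^s,2^t)$-joinable.

\begin{example}
\label{ex:far}
Let $n$ be even, $\pi=(1,2,\dots,n)$, and $\sigma=(2,1,4,3,\dots,n,n-1)$. Transforming either permutation into the other takes $\lceil\log_2(n/2+1)\rceil$ operations. Yet each of them produces $(1,3,\dots,n-1,2,4,\dots,n)$ in one operation.
\myqed
\end{example}

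We will use a geometric description of joinability. Put an extra symbol $0$ at the front of both $\pi$ and $\sigma$, and let $V=\{0,\dots,n\}$ and $N=n+1$. A \emph{diagram} of $(\pi,\sigma)$ is a family of points $(x_v,y_v)\in\R^2/\Z^2$, $v\in V$, with distinct $x$-coordinates and distinct $y$-coordinates, whose cyclic orders, read from the symbol $0$, are $\pi$ and $\sigma$ respectively. Coordinates are represented in $[0,1)$.

An \emph{$(a,b)$-tour} of a diagram is a continuous strictly increasing function $\varphi:\R\to\R$ with $\varphi(X+a)=\varphi(X)+b$ whose graph contains a lift of every point. On the torus it is a closed curve, which may cross itself.

\begin{lemma}
\label{lem:tour}
For any diagram of $(\pi,\sigma)$, the pair is $(a,b)$-joinable if and only if the diagram has an $(a,b)$-tour.
\end{lemma}
\begin{IEEEproof}
Translate the diagram so that $(x_0,y_0)=(0,0)$. We have $r(\pi,\rho)\le a$ if and only if $\rho$ lists the symbols $1,\dots,n$ by increasing $x_v+i_v$, for some block numbers $i_v\in\{0,\dots,a-1\}$. The same holds for $\sigma$, with $y_v+j_v$ and $j_v\in\{0,\dots,b-1\}$. Joinability therefore means that the points other than $0$ have lifts in $(0,a)\times(0,b)$ that form a chain, increasing in both coordinates.

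Given such a chain, interpolate linearly from $(0,0)$ through the chain to $(a,b)$, and extend periodically. Conversely, translate the graph of a tour by an integer vector so that $\varphi(0)=0$. Its part over $(0,a)$ then contains the required lifts.
\end{IEEEproof}

\subsection{A Min-Max Criterion}

A \emph{circuit} is a cyclic sequence $\gamma=(v_1,\dots,v_k)$ of $k=|\gamma|\ge2$ distinct symbols of $V$. With $v_{k+1}=v_1$, let
\[
 p(\gamma)=\sum_{i=1}^k[v_{i+1}<_\pi v_i],\qquad
 q(\gamma)=\sum_{i=1}^k[v_i<_\sigma v_{i+1}].
\]
Both numbers are positive. For real $a,b\ge0$, denote by $\cond(a,b)$ the condition
\begin{equation}
\label{eq:cond}
 |\gamma|\le b\,p(\gamma)+a\,q(\gamma)\quad\text{for every circuit }\gamma .
\end{equation}

In any diagram,
\begin{equation}
\label{eq:wind}
\begin{aligned}
 p(\gamma)&=\textstyle\sum_i\{x_{v_{i+1}}-x_{v_i}\}=\sum_i[x_{v_{i+1}}<x_{v_i}],\\
 q(\gamma)&=\textstyle\sum_i\{y_{v_i}-y_{v_{i+1}}\}=\sum_i[y_{v_{i+1}}>y_{v_i}].
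\end{aligned}
\end{equation}
Indeed, this is clear when the symbol $0$ is at the origin, and the middle expressions are invariant under translations. Hence $\cond(a,b)$ says that the complete digraph on $V$ with the weights
\[
 c(u,v)=b[x_v<x_u]+a[y_v>y_u]-1
\]
has no cycle of negative weight. For integers $a,b$, this holds if and only if there is a function $f:V\to\Z$ with
\begin{equation}
\label{eq:pot}
 f(u)-f(v)\le c(u,v)\quad\text{for all }u\ne v.
\end{equation}
In one direction, sum \eqref{eq:pot} around a circuit. In the other, let $f(u)$ be the least weight of a path from $u$ to $0$.

\begin{theorem}
\label{thm:minmax}
Let $a,b$ be positive integers. Every $(a,b)$-joinable pair satisfies $\cond(a,b)$. If $\gcd(a,b)=1$, then the converse also holds, and a permutation $\rho$ witnessing joinability can be found in $O(n^3)$ arithmetic operations.
\end{theorem}
\begin{IEEEproof}
Let $\varphi$ be an $(a,b)$-tour, and set
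\[
 h(X,Y)=\sum_{i=0}^{a-1}\lfloor\varphi(X+i)-Y\rfloor,\qquad f(v)=h(x_v,y_v).
\]
Then $h(X+1,Y)=h(X,Y)+b$ and $h(X,Y+1)=h(X,Y)-a$. For $u\ne v$, consider the lift
\[
 P=\big(x_v+[x_v<x_u],\ y_v-[y_v>y_u]\big),
\]
for which $h(P)=f(v)+c(u,v)+1$. It lies strictly below and to the right of $(x_u,y_u)$, so each of the $a$ numbers $\varphi(X+i)-Y$ is strictly larger at $P$ than at $(x_u,y_u)$. One of them is an integer at $P$, because the tour visits $v$. Therefore $f(u)\le h(P)-1$, which is \eqref{eq:pot}.

Conversely, assume $\cond(a,b)$. Place the symbol $0$ at the origin and take $f$ satisfying \eqref{eq:pot} with $f(0)=0$. Extend it to all lifts by
\begin{equation}
\label{eq:F}
 F(x_v+i,\,y_v+j)=f(v)+bi-aj .
\end{equation}
For distinct lifts $(X,Y)$ and $(X',Y')$ we have
\begin{equation}
\label{eq:mono}
 X\le X',\ Y\ge Y'\ \Longrightarrow\ F(X,Y)<F(X',Y').
\end{equation}
For lifts of the same symbol this follows from $a,b\ge1$. For lifts of $u$ and $v\ne u$ respectively, the increase of $F$ is at least $f(v)-f(u)+c(u,v)+1\ge1$.

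By \eqref{eq:mono}, the lifts with $F=0$ form a chain that increases strictly in both coordinates. This chain contains $(0,0)$ and $(a,b)$. If $\gcd(a,b)=1$, then for every $v\ne0$ the equation $f(v)+bi-aj=0$ has an integer solution with $0\le i<a$. The corresponding lift lies on the chain between $(0,0)$ and $(a,b)$. As in Lemma~\ref{lem:tour}, sorting these lifts gives $\rho$. The function $f$ is found by the Bellman--Ford algorithm.
\end{IEEEproof}
\vspace{1mm}

We note that Theorem~\ref{thm:minmax} is a relative of Dilworth's theorem \cite{dilworth}. Min-max theorems involving winding numbers are known for packing circuits on a torus \cite{seymour} and for covering a digraph equipped with one cyclic order \cite{bessy}. Potentials such as \eqref{eq:pot} are a standard tool for them \cite{sebo}.

Since $2^s$ and $2^t-1$ are coprime, for $t\ge1$ we obtain
\begin{equation}
\label{eq:sandwich}
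\begin{aligned}
 \cond(2^s,2^t-1)\ &\Longrightarrow\ \Sout_s(\pi)\cap\Sout_t(\sigma)\ne\emptyset\\
 &\Longrightarrow\ \cond(2^s,2^t).
\end{aligned}
\end{equation}
For equal radii the criterion can be expressed by one number,
\[
 w(\pi,\sigma)=\max_\gamma\frac{|\gamma|}{p(\gamma)+q(\gamma)}\ \ge 1 .
\]
By \eqref{eq:wind}, its reciprocal is a minimum cycle mean, so it can be computed in $O(n^3)$ operations \cite{karp}.

\begin{corollary}
\label{cor:w}
The balls $\Sout_t(\pi)$ and $\Sout_t(\sigma)$ are disjoint if $2^t<w(\pi,\sigma)$, and they intersect if $2^t\ge w(\pi,\sigma)+1$.
\end{corollary}
\begin{IEEEproof}
Condition $\cond(a,a)$ is equivalent to $a\ge w$, and it implies $\cond(a,a+1)$. Apply Theorem~\ref{thm:minmax} to $(2^t,2^t)$ and to $(2^t-1,2^t)$.
\end{IEEEproof}
\vspace{1mm}

The only case left open by Corollary~\ref{cor:w} is $\lceil w\rceil=2^t$. The balls can then intersect, as for $\pi=\sigma$ and $t=0$, but they need not.

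\begin{example}
Let $\pi=(1,\dots,7)$ and $\sigma=(5,2,7,4,1,6,3)$. A diagram is given by $(v/8,\{5v/8\})$, $0\le v\le7$. For $d=1,\dots,7$ we have $\{d/8\}+\{-5d/8\}\ge1/2$, with equality for $d=1$, so $w=2$ by \eqref{eq:wind}. Also $\{d/8\}+\{5d/8\}\ge1/2$, with equality only for $d=2$. Along a $(2,2)$-tour, $X+Y$ increases by $4$ in total over eight steps between points, so every step would have to be $v\mapsto v+2 \pmod 8$. Such a tour misses half of the points. Hence $\Sout_1(\pi)\cap\Sout_1(\sigma)=\emptyset$.
\myqed
\end{example}

\subsection{The Decision Problem}

For a fixed radius, intersection can be tested in polynomial time. One assigns the symbols, in the order $\pi$, to $2^t$ blocks, remembering only the first and last symbol of each block and the number of descents with respect to $<_\sigma$ inside the blocks. This dynamic program has $n^{O(2^t)}$ states. When the radius is allowed to grow, the case left open above is intractable.

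\begin{theorem}
\label{thm:np}
It is NP-complete to decide, given $\pi,\sigma\in\Pi(n)$ and $t$, whether $\Sout_t(\pi)\cap\Sout_t(\sigma)\ne\emptyset$.
\end{theorem}
\begin{IEEEproof}
The problem is in NP by \eqref{eq:ball}. We reduce from satisfiability. Take a CNF formula with $\nu\ge1$ variables in which no clause contains a variable with both signs. Add $\nu$ variables that occur in no clause. If the formula is satisfiable, it then has a satisfying assignment with exactly $\nu$ true variables.

List the clauses as $K_0,\dots,K_{m-1}$, each at least twice, where $m$ is the least power of two that allows this. Clause indices are read modulo $m$. Let $B$ be the least power of two with $B\ge8\nu$, and put
\[
 a=2^t=mB,\qquad L=10a .
\]
We construct a diagram that has an $(a,a)$-tour if and only if the formula is satisfiable.

\emph{Coordinates.} Let $\xi=L(X+Y)$ and $\eta=L(X-Y)$, and call $\eta$ the height. The torus becomes the strip $0\le\xi\le L$, with heights taken modulo $2L$ and with $(L,\eta)$ identified with $(0,\eta-L)$. An $(a,a)$-tour becomes a closed curve through all points that satisfies $|\Delta\eta|<\Delta\xi$, crosses the strip $2a$ times, and has total change of height zero. We call its $2a$ crossings \emph{strands}.

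\emph{Construction.} All points lie in \emph{columns}, which are sets of $2a$ points with a common integer value of $\xi$. We describe a column by its $2L$-periodic set of heights in $\R$. A column is \emph{plain} if this set is $10\Z$ or $5+10\Z$. A strand can join points of two successive columns exactly when their heights differ by less than the distance between the columns.

A \emph{gadget} consists of three columns, of which the first and the third are plain. The second is at distance $3$ from the first. It has a point at height $z+e(z)$ for each height $z$ of the first, where $e(z)\in\{-2,0,2\}$, and this is its only point reachable from $z$. There are two kinds of gadgets.
\begin{itemize}
\item In a \emph{switch gadget}, the third column is at distance $9$ from the second and has the same heights as the first. The possible moves across the gadget are $z\to z$, as well as $z\to z+10$ if $e(z)=2$, and $z\to z-10$ if $e(z)=-2$.
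\item In a \emph{variable gadget}, the third column is at distance $14$ from the second, and its heights are those of the first shifted by $5$. The possible moves are $z\to z\pm5$, as well as $z\to z+15$ if $e(z)=2$, and $z\to z-15$ if $e(z)=-2$.
\end{itemize}
Starting with the column $10\Z$ at $\xi=0$, place two switch gadgets and then one variable gadget for each of the $2\nu$ variables. The last column of each gadget is the first of the next. The total width is $24+34\nu<L$, and the final column is $10\Z$. Put a column $10\Z$ at every subsequent integer $\xi<L$.

The function $e$ is zero except as follows. In the first (second) switch gadget, $e(10k-10)=2$ and $e(10k)=-2$ for every odd (even) $k$ not divisible by $B$. In the gadget of a variable, on the \emph{window}
\[
 |z-10Bi|\le10\nu+10\qquad(i\in\Z)
\]
we put $e(z)=2$ if the variable occurs unnegated in $K_i$, and $e(z)=-2$ if it occurs negated. Since $B\ge2\nu+6$, successive windows are separated by at least three points of the first column.

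Finally, raise the points by distinct rational amounts in $(0,1)$. This makes their $x$-coordinates distinct, and likewise their $y$-coordinates. It does not affect the possible moves, since all the comparisons above hold with a margin of at least $1$, and we ignore it from now on. Calling any point $0$, we obtain a diagram of at most $20a^2$ points, constructible in polynomial time.

\emph{Tracks.} Given a truth assignment, let the default move be $z\to z+5$ in the gadget of a true variable, $z\to z-5$ in that of a false variable, and $z\to z$ elsewhere. \emph{Track} $k$ starts at $(0,10k)$ and follows the default moves. At every plain column its height is within $10\nu$ of $10k$. In particular, tracks $Bi-1$ and $Bi$ enter every variable gadget inside window $i$. If exactly $\nu$ variables are true, then track $k$ ends at height $10k$, and so continues on the torus as track $k-a$.

\emph{From an assignment to a tour.} Take a satisfying assignment with $\nu$ true variables. Its tracks cover all points by $a$ closed curves, one for each residue of $k$ modulo $a$. For $k=1,\dots,a-1$ in turn, exchange the endpoints of the moves of tracks $k-1$ and $k$ in one gadget. If $B\nmid k$, use the switch gadget matching the parity of $k$. If $k=Bi$, use the gadget of a variable that satisfies $K_i$. With the two tracks entering at $z$ and $z+10$, the new moves there are
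\[
\begin{array}{lll}
 z\to z+15, & z+10\to z+5 & \text{(true variable)},\\
 z\to z+5,  & z+10\to z-5 & \text{(false variable)},
\end{array}
\]
and they are allowed by the definition of $e$.

Exchanges made in the same gadget involve disjoint pairs of tracks. Each exchange joins the still untouched curve $k$ to the curve formed from $0,\dots,k-1$, and it preserves the total change of height. The result is an $(a,a)$-tour.

\emph{From a tour to an assignment.} An $(a,a)$-tour crosses the vertical circle of each column $2a$ times and visits its $2a$ points. Its strands therefore define bijections between successive columns, which we lift to periodic bijections between the sets of heights.

For a bijection $g$ of $\Z$ with $g(k+2a)=g(k)+2a$, the \emph{flux}
\[
 \#\{k\le l: g(k)>l\}-\#\{k>l: g(k)\le l\}
\]
does not depend on $l$. The sum of $g(k)-k$ over a period is $2a$ times the flux.

In a variable gadget, number the points of the first and third columns consecutively so that $z\to z-5$ is the identity. Then $g(k)-k\in\{-1,0,1,2\}$, and only the values $0,1$ occur outside the windows. Choosing $l$ with $l-1,l,l+1$ outside the windows shows that the flux is $0$ or $1$. Declare the variable true if it is $1$, and false otherwise.

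Now number the points of all plain columns by the tracks of this assignment. Every gadget then has flux zero, so the strands have the same total change of height as $2a$ consecutive tracks. This total is zero, and hence exactly $\nu$ variables are true. Consequently, the track number modulo $a$ changes along the tour only inside gadgets.

Call the gap between tracks $Bi-1$ and $Bi$ \emph{wall} $i$. No wall can be crossed in a switch gadget. In the gadget of a true variable, the only move that raises the track number is $z\to z+15$, and it raises it by one. As the flux is zero, wall $i$ can be crossed there, in either direction, only if $e=2$ on track $Bi-1$. This means that the variable occurs unnegated in $K_i$. Symmetrically, wall $i$ can be crossed in the gadget of a false variable only if $e=-2$ on track $Bi$, so that the variable occurs negated in $K_i$. Thus $K_i$ is satisfied whenever wall $i$ is crossed.

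The tour visits all track numbers modulo $a$. Two uncrossed walls would disconnect the cycle $\Z/a\Z$, so at most one of the $m$ walls on this cycle is uncrossed. Every clause was listed at least twice, and hence all clauses are satisfied.
\end{IEEEproof}
\vspace{1mm}

Equivalently, it is coNP-complete to check whether a code with just two codewords corrects $t$ TDRL errors, although the distance between the codewords is computable in linear time by \eqref{eq:ball}. We note that merging closed curves by exchanges is the patching technique of Gilmore and Gomory \cite{gilmore}, and that related tour problems on a cylinder arise in disk scheduling \cite{andrews}.

\subsection{Random Permutations}

If $\sigma$ is the reverse of $\pi$, then $r(\pi,\rho)+r(\sigma,\rho)=n+1$ for every $\rho$, so the balls intersect only if $2^s+2^t>n$. For a typical pair, the sum is replaced by a product.

\begin{theorem}
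\label{thm:random}
Fix $\varepsilon\in(0,1)$, and let $\pi,\sigma$ be independent and uniformly distributed in $\Pi(n)$. Uniformly over all $0\le s\le t$, the probability that $\Sout_s(\pi)\cap\Sout_t(\sigma)\ne\emptyset$ is
\[
\begin{cases}
 1-O(n^{-1/2}) & \text{if } (2^s+1)2^t\ge(1+\varepsilon)n,\\
 O(n^{-1/2})   & \text{if } (2^s+1)2^t\le(1-\varepsilon)n.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
Take as the diagram $N$ independent uniform points of the torus. For an integer $a\ge0$, let $\beta_a$ be the least real $b\ge0$ for which $\cond(a,b)$ holds. Note that $\beta_0\le N$. We will show that, for all $a\ge1$,
\begin{equation}
\label{eq:mse}
 \E\Big(\beta_a-\frac{N}{a+1}\Big)^2=O\Big(\frac Na+a\Big),
\end{equation}
with an absolute implied constant.

\emph{A particle system.} Renumber the points $1,\dots,N$ so that $x_1<\dots<x_N$. The numbers $y_i$ remain independent and uniform. Place $a$ particles $z_1,\dots,z_a$ on the real line, uniformly in $[0,1)$ and independently of each other and of the points. At step $i=1,\dots,N$, let $J_i=\min_l\{y_i-z_l\}$ and move the minimizing particle up by $J_i$. Put $D=J_1+\dots+J_N$.

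Modulo $1$, a step adds $y_i$ to the set of particles and removes its predecessor on the circle. Suppose that before the step the particles form a set of $a$ independent uniform points. Given the enlarged set of $a+1$ points, $y_i$ is a uniformly chosen member, and hence so is its predecessor. The distribution of the set of particles is therefore preserved. Also, $J_i$ is a uniformly chosen one of $a+1$ arcs of total length $1$. Thus
\begin{equation}
\label{eq:D}
 \E D=N/(a+1).
\end{equation}

Let $h_i(Y)=\sum_l\lfloor z_l-Y\rfloor$, evaluated after step $i$. Then $h_i(Y+1)=h_i(Y)-a$. The difference $h_i-h_{i-1}$ is the indicator of the interval $I_i=(y_i-J_i,y_i]$ and its integer translates, and $h_{i-1}$ is constant on $I_i$. We claim that the periodic function $\Phi=h_N-h_0\ge0$ satisfies
\begin{equation}
\label{eq:flux}
 \min\Phi-1\le\beta_a\le\max\Phi .
\end{equation}

For the upper bound, take $b=\max\Phi$ and $f(v)=h_v(y_v)$. Let $u\ne v$. Since $h_0\le\dots\le h_N\le h_0+b$, we have $h_u\le h_v+b[x_v<x_u]$. After step $v$ there is a particle at $y_v$ modulo $1$, so $h_v(Y)\le f(v)-1$ for all $Y>y_v$. Taking $Y=y_u+[y_v>y_u]$ gives
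\[
 h_v(y_u)\le f(v)-1+a[y_v>y_u].
\]
Together these inequalities give \eqref{eq:pot}, so $\cond(a,b)$ holds.

For the lower bound, take $b=\lfloor\beta_a\rfloor+1$. Then $\cond(a,b)$ holds, so \eqref{eq:pot} and \eqref{eq:F} give a function $F$ with the property \eqref{eq:mono}. That property required neither coprimality nor a point at the origin. Set $x_0=x_N-1$, and let $g_i(Y)$ be the maximum of $F$ over all lifts $(X',Y')$ with $X'\le x_i$ and $Y'\ge Y$. Then
\[
 g_0\le\dots\le g_N=g_0+b,\qquad g_i(Y+1)=g_i(Y)-a .
\]
The function $h_0-g_0$ is periodic, bounded, and integer-valued. Let $\kappa$ be its maximum, attained at $Y^*$.

We show by induction that $h_i\le g_i+\kappa$ for all $i$. By periodicity only $Y\in I_i$ needs to be checked, and there
\begin{align*}
 h_i(Y)=h_{i-1}(y_i)+1&\le g_{i-1}(y_i)+1+\kappa\\
 &\le F(x_i,y_i)+\kappa\le g_i(Y)+\kappa,
\end{align*}
where the second inequality follows from \eqref{eq:mono}. Hence $h_N(Y^*)\le g_0(Y^*)+b+\kappa=h_0(Y^*)+b$. So $\Phi(Y^*)\le\beta_a+1$, and \eqref{eq:flux} is proved.

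\emph{The mean.} Let $\psi_i(Y)=\sum_l(\{z_l-Y\}-\frac12)$, evaluated after step $i$, so that $\Phi=D+\psi_0-\psi_N$. The periodic function $\psi_i$ has integral zero over $[0,1]$, and
\[
 \psi_i(Y)-\psi_i(0)=\textstyle\sum_l\big[\{z_l\}<Y\big]-aY,\quad 0\le Y<1 .
\]
The particles are independent uniform points modulo $1$ at every step, so the Dvoretzky--Kiefer--Wolfowitz inequality \cite{dkw} gives $\E\sup|\psi_i|=O(\sqrt a)$. By \eqref{eq:D} and \eqref{eq:flux},
\begin{equation}
\label{eq:mean}
 \E\beta_a=N/(a+1)+O(\sqrt a).
\end{equation}

\emph{The variance.} Let $\beta_a^{(v)}\in[0,\beta_a]$ be the value of $\beta_a$ after the point $v$ is deleted. The Efron--Stein inequality \cite[Thm 3.1]{blm} gives
\[
 \operatorname{Var}\beta_a\le\E\sum_v\big(\beta_a-\beta_a^{(v)}\big)^2 .
\]
The sum vanishes if $\beta_a=0$. Otherwise choose a circuit whose length and parameters satisfy $k=\beta_ap+aq$. Deleting a point outside it does not change $\beta_a$. Removing a point $v$ from the circuit does not increase $p$ or $q$, by \eqref{eq:wind}, so $k-1\le\beta_a^{(v)}p+aq$. (For $k=2$ this inequality is trivial.) Thus $\beta_a-\beta_a^{(v)}\le1/p$, and the sum is at most $k/p^2\le k/p$.

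With $a'=\lfloor a/2\rfloor$, the inequality $aq\le k$ gives
\[
 k\le\beta_{a'}p+a'q\le\beta_{a'}p+k/2 .
\]
Hence $k/p\le2\beta_{a'}$. By \eqref{eq:mean}, or by $\beta_0\le N$ if $a=1$, we get $\operatorname{Var}\beta_a\le2\E\beta_{a'}=O(N/a+\sqrt a)$. This proves \eqref{eq:mse}.

\emph{Conclusion.} Let $a=2^s$, and suppose first that $a\le4\sqrt n$. By \eqref{eq:mse} and Chebyshev's inequality,
\[
 \Big|\beta_a-\frac{N}{a+1}\Big|\le\frac{\varepsilon}{2}\cdot\frac{N}{a+1}
\]
except with probability $O(a/N)=O(n^{-1/2})$. Since $N/(a+1)\ge\sqrt n/5$, for large $n$ this gives $\beta_a\le2^t-1$ in the first case of the theorem and $\beta_a>2^t$ in the second. The first claim follows from \eqref{eq:sandwich} and the second from Theorem~\ref{thm:minmax}.

If $a>4\sqrt n$, only the first case can occur. Reduce both radii to the integer $s'$ with $2\sqrt n<2^{s'}\le4\sqrt n$, and apply what has just been proved to the smaller balls.
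\end{IEEEproof}
\vspace{1mm}

We note that the particle system above is Hammersley's process on a circle. The invariance of the uniform distribution, and its use in the study of increasing subsequences, are known from Aldous and Diaconis \cite{aldous}. For $s=0$, the theorem reduces to the familiar fact that a random permutation has about $n/2$ ascending runs.

\begin{corollary}
\label{cor:half}
Let $n\to\infty$ with $\frac12\log_2n$ bounded away from the integers. For all but a vanishing fraction of the pairs $\pi,\sigma\in\Pi(n)$, the least $t$ with $\Sout_t(\pi)\cap\Sout_t(\sigma)\ne\emptyset$ is exactly $\lceil\frac12\log_2n\rceil$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:random} with both radii equal to $\lceil\frac12\log_2n\rceil$, and with both equal to $\lfloor\frac12\log_2n\rfloor$.
\end{IEEEproof}

\subsection{Common Ancestors}

The sets $\Sout_t(\pi)$ and $\Sin_t(\pi)$ have equal size, by the relabeling argument of \cite{kbc}. The next statement shows that balls of the second kind nevertheless need about twice the radius to intersect. Its proof is an application of Bevan's method for counting geometric grid classes \cite{bevan}.

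\begin{theorem}
\label{thm:anc}
Let $a=2^t$ and $\pi\in\Pi(n)$. At most $\binom{n+a-1}{a-1}(4a)^n$ permutations $\sigma$ satisfy $\Sin_t(\pi)\cap\Sin_t(\sigma)\ne\emptyset$. If $t\le\log_2n-4$, they form at most a fraction $0.87^n$ of $\Pi(n)$.
\end{theorem}
\begin{IEEEproof}
Let $\tau$ be a common ancestor. Cut each of $\pi$ and $\sigma$ into $a$ possibly empty blocks that are subsequences of $\tau$. Replace every symbol of $\tau$ by the pair of its block numbers. This gives a word of length $n$ whose letters are the edges of the complete bipartite graph $K_{a,a}$. Together with $\pi$, the word determines $\tau$ and hence $\sigma$. Interchanging two adjacent letters that are disjoint edges does not change $\sigma$.

By the Cartier--Foata theorem \cite{cartier}, the number of words of length $n$ up to such interchanges is the coefficient of $z^n$ in $1/\sum_k(-1)^km_kz^k$, where $m_k$ counts the $k$-edge matchings of $K_{a,a}$. By the Heilmann--Lieb theorem \cite{heilmann}, the zeros of $\sum_k(-1)^km_kx^{2a-2k}$ are real and have absolute value at most $2\sqrt a$. The denominator is therefore $\prod_{i=1}^a(1-\lambda_iz)$ with $0\le\lambda_i\le4a$, which gives the first claim.

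For $a\le n/16$, the binomial coefficient is at most $(e(n+a)/a)^a\le(17e)^{n/16}$. The second claim follows from $n!\ge(n/e)^n$ and $(e/4)(17e)^{1/16}<0.87$.
\end{IEEEproof}
\vspace{1mm}

By \eqref{eq:ball}, every pair has a common ancestor at radius $\lceil\log_2n\rceil$. The least such radius is thus $\log_2n-O(1)$ for almost all pairs.

\section{Mirror-TDRL Permutations}

A mirror TDRL (MTDRL) operation splits a sequence into two subsequences and writes the first one followed by the reverse of the second. A \emph{valley} of $\rho$ with respect to $\pi$ is an index $1<i<n$ with $\rho_i<_\pi\rho_{i-1}$ and $\rho_i<_\pi\rho_{i+1}$. Baril and Vernay \cite{baril} proved that $\rho$ can be obtained from $\pi$ by $t\ge1$ such operations if and only if it has at most $2^{t-1}-1$ valleys with respect to $\pi$.

In the TDRL model, a permutation and its reverse need about twice as many operations to meet as a typical pair. In the mirror model, the worst case and the typical case differ only by a constant.

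\begin{theorem}
\label{thm:mirror}
If $2^t\ge4\sqrt n$, then any two permutations in $\Pi(n)$ have a common descendant after $t$ MTDRL operations on each. If $2^t\le\sqrt{n/3}$, then at most a fraction $(e/3)^n$ of all pairs have one.
\end{theorem}
\begin{IEEEproof}
By the Erd\H{o}s--Szekeres theorem \cite{erdos}, among any $k$ symbols there are at least $\sqrt k$ that appear in $\pi$ and $\sigma$ either in the same order or in opposite orders. Remove such sets repeatedly. Since $\sqrt{k-\sqrt k}\le\sqrt k-\frac12$, this partitions the symbols into $m\le2\sqrt n$ sets.

Let $\rho$ list the sets one after another, each in the order $\pi$. With respect to both $\pi$ and $\sigma$, it consists of $m$ monotone blocks. Every valley is next to a boundary between blocks, and two valleys cannot be adjacent. There are thus at most $m-1\le2^{t-1}-1$ valleys, which proves the first claim.

For the second, $\sigma$ is determined by $\pi$ and the $2t$ operations, each of which can be chosen in at most $2^n$ ways. The fraction of pairs is therefore at most $4^{tn}/n!\le(e/3)^n$.
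\end{IEEEproof}
\vspace{1mm}

In particular, no code with more than one codeword corrects $\lceil\frac12\log_2n\rceil+2$ MTDRL errors. We have not determined a sharp threshold analogous to Theorem~\ref{thm:random} for this model.

\end{document}
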